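# RANKING AND SELECTION UNDER HIGH-DIMENSIONAL INPUT UNCERTAINTY: SHARP AND DIMENSION-FREE NORMAL APPROXIMATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Budget allocation under input uncertainty relies on a normal approximation that Wu and Zhou (2017) established for a fixed number $p$ of input parameters. We study how large $p$ may be relative to the data size $N$, for a fixed number of systems and simulation sizes of order $N$. Under dimension-free smoothness and moment conditions, the error is $O(\sqrt{p/N})$ for log-concave exponential families, multivariate normal inputs, and independent low-dimensional inputs with regular estimators. This rate and the resulting range $p=o(N)$ are sharp. For independent normal, Poisson, categorical and known-shape gamma inputs with uniform moment and nondegeneracy bounds, a change of sampler reduces the error to $O(N^{-1/2})$ for every $p$. For one family of dependent inputs, no estimator attains the approximation uniformly once $p$ is proportional to $N$ and the simulation sizes are a large multiple of $N$.

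## 1 INTRODUCTION

A stochastic simulation is driven by input distributions fitted to data. Its output therefore carries two errors: stochastic uncertainty from finitely many runs, and input uncertainty from finitely many observations. In ranking and selection (R&S), both lower the probability of correct selection (PCS). Wu and Zhou (2017) proved that the estimated difference between two systems is asymptotically normal, with one variance term for each error. They used this theorem to extend the budget allocation method of Chen et al. (2000) to the purchase of data.

The variance decomposition goes back to Cheng and Holland (1997). Later work covers several independent inputs (Wu and Zhou 2019), simultaneous comparisons (Song and Nelson 2019), correlated data and common random numbers (Xu et al. 2020), and streaming data (Wu et al. 2024, Wang and Zhou 2025). To our knowledge, all of these limit theorems keep the number $p$ of input parameters fixed. Yet a model with a separate demand distribution for every product can have more parameters than observation periods.

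Growing dimension has been studied in statistics. Classical normal approximations in exponential families require $p=o(\sqrt N)$ (Portnoy 1988). Beyond that range, the plug-in estimator of a general smooth functional is too biased. Bias corrections reach $p\le N^{a}$, with $a<1$ determined by smoothness (Koltchinskii 2022, Koltchinskii and Li 2023), and $p\log^2N=o(N)$ for analytic functionals (Chang and Kuchibhotla 2026). We obtain wider ranges by using a special feature of simulation: the functional is the expectation of an output under the input distribution.

We prove three results, summarized here for a fixed number of systems and simulation sizes of order $N$.

1. Under Assumption 1, the unmodified estimator of Wu and Zhou satisfies a joint Berry–Esseen bound of order $(\sqrt p+\tau)/\sqrt N+\rho_N$ (Theorem 1). Here $\tau$ depends only on the input model, and $\rho_N$ is the linearization error of the parameter estimator. For the three classes named in the abstract, the bound is $O(\sqrt{p/N})$. No bias correction is then needed as long as $p=o(N)$.
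2. For independent inputs satisfying Assumption 2, simulating conditionally on the sufficient statistics gives the same normal approximation with error $O(N^{-1/2})$, whatever the value of $p$ (Theorem 2).
3. Explicit examples show that the dependence on dimension in Theorem 1 is sharp, and that no analogue of Theorem 2 holds for general dependent inputs (Theorem 3).

For fixed $p$, our smoothness and moment conditions are stronger than those of Wu and Zhou. In return we obtain a finite-sample bound that is joint over the systems and does not require the ratios of sample sizes to converge.

## 2 PROBLEM FORMULATION

### 2.1 Formulation in Fixed Dimension

There are $K$ systems. System $i$ has output $h_i(\xi)$, where the input vector $\xi$ has distribution $F(\cdot;\theta)$ with density $f(\cdot;\theta)$ relative to a measure $\nu$, and $\theta\in\Theta\subseteq\mathbb R^p$. Let $H_i(\theta)$ and $\sigma_i^2(\theta)$ be the mean and variance of the output. The true parameter is $\theta^c$, and we write $F^c=F(\cdot;\theta^c)$, $\sigma_i=\sigma_i(\theta^c)$ and $\nabla H_i=\nabla H_i(\theta^c)$.

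An estimate $\hat\theta_N$ is computed from i.i.d. data $\xi_1,\dots,\xi_N\sim F^c$. System $i$ is then run a predetermined number $M_i$ of times, giving
$$\hat H_i=\frac1{M_i}\sum_{l=1}^{M_i}h_i(\hat\xi_{il}).$$
Given the data, all $\hat\xi_{il}$ are independent draws from $F(\cdot;\hat\theta_N)$.

Theorem 1 of Wu and Zhou (2017) concerns the maximum likelihood estimator (MLE), with $p$ fixed and $N/M_i\to\alpha_i\in(0,\infty)$. It states that
$$\sqrt N\big\{\hat H_i-\hat H_j-[H_i(\theta^c)-H_j(\theta^c)]\big\}\Rightarrow\mathcal N\big(0,\ \sigma_{H_{ij}}^2+\alpha_i\sigma_i^2+\alpha_j\sigma_j^2\big),\tag{1}$$
where $\sigma^2_{H_{ij}}=(\nabla H_i-\nabla H_j)^\top I(\theta^c)^{-1}(\nabla H_i-\nabla H_j)$ and $I(\theta^c)$ is the Fisher information.

### 2.2 Formulation in Growing Dimension

We let the input model and the systems change with $N$. Write
$$\hat\theta_N=\theta^c+X_N+R_N,\qquad X_N=\frac1N\sum_{k=1}^N\psi(\xi_k),$$
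where $\psi(\xi_1)$ has mean zero and nonsingular covariance $V$. For the MLE, $\psi=I(\theta^c)^{-1}\nabla_\theta\log f(\cdot;\theta^c)$ and $V=I(\theta^c)^{-1}$. An affine change of parameter leaves the procedure unchanged, so **we take $\theta^c=0$ and $V=I_p$**. Put
$$\rho_N=\mathbb E\min\{1,\sqrt N|R_N|\},\qquad m=\min_iM_i,\qquad \lambda=\max\Big\{1,\max_i\sqrt{M_i/N}\Big\}.$$

Let $G$ be the centered normal vector in $\mathbb R^K$ with
$$\operatorname{Cov}(G_i,G_j)=\frac{\nabla H_i^\top V\nabla H_j}{N}+\mathbf 1\{i=j\}\frac{\sigma_i^2}{M_i}.$$
For an estimator $Y$ of $H(\theta^c)=(H_1(\theta^c),\dots,H_K(\theta^c))$, define
$$\mathcal D(Y)=\sup_{\mathcal C}\big|\mathbb P\{Y-H(\theta^c)\in\mathcal C\}-\mathbb P\{G\in\mathcal C\}\big|,$$
where $\mathcal C$ ranges over the convex Borel subsets of $\mathbb R^K$.

Taking half-spaces shows that $\mathcal D(\hat H)$ bounds the Kolmogorov error in (1), with $\alpha_i$ replaced by $N/M_i$. Correct selection is also a convex event. Hence $\mathcal D$ bounds the difference between the PCS and its normal approximation, without any Bonferroni step.

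Shifting or rescaling an output does not change $\mathcal D$. In Section 3 we therefore take $H_i(0)=0$ and $\sigma_i=1$ in all proofs.

## 3 NORMAL APPROXIMATION AND ALGORITHM

### 3.1 Asymptotic Normality in Growing Dimension

Let $\|\cdot\|_\theta$ be the norm of $L^2(F(\cdot;\theta))$. The symbols $\partial_u$ and $\Delta$ denote the directional derivative and the Laplacian in $\theta$.

**Assumption 1** There are $L\ge1$ and $r\in(0,1]$ such that $B=\{|\theta|<r\}\subseteq\Theta$ and the following hold for all $\theta\in B$ and all unit vectors $u$.

(1) $\mathbb E(u^\top\psi(\xi_1))^4\le L$.

(2) On a common support, $f(x;\cdot)$ is positive and three times continuously differentiable, and $\|\partial_u^kf/f\|_\theta\le L$ for $k=1,2,3$.

(3) For every $i$, $\sigma_i>0$ and $\mathbb E_\theta(h_i-H_i(0))^4\le L\sigma_i^4$.

The outputs $h_i$ need not be continuous. Unless stated otherwise, $C$ and $c$ denote positive constants depending only on $K$, $L$ and $r$. The key quantity is
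$$\tau=\sup_{\theta\in B}\|\Delta f/f\|_\theta .$$
It always satisfies $\tau\le Lp$, but it is often of order $\sqrt p$.

We first record two consequences of Assumption 1(2). For a function $\varphi$ with bounded second moments on $B$, the Cauchy–Schwarz inequality and Fubini's theorem give
$$|\mathbb E_\theta\varphi-\mathbb E_{\theta'}\varphi|\le L|\theta-\theta'|\sup_{\vartheta\in B}\|\varphi\|_\vartheta .$$
In particular, $\theta\mapsto f(\cdot;\theta)$ is continuous in $L^1(\nu)$.

If $\varphi$ has bounded fourth moments on $B$, then $\mathbb E_\theta\varphi$ is three times continuously differentiable under the integral sign. Indeed, $\varphi\sqrt f$ is continuous in $L^2(\nu)$, because
$$\int\varphi^2(\sqrt{f_\theta}-\sqrt{f_{\theta'}})^2\le\Big(\int\varphi^4(f_\theta+f_{\theta'})\int|f_\theta-f_{\theta'}|\Big)^{1/2}.$$
For a partial derivative $\partial f$ of order at most three, $\partial f/\sqrt f$ is bounded in $L^2(\nu)$ and pointwise continuous, hence weakly continuous. Thus $\int\varphi\,\partial f\,d\nu$ is continuous, and Fubini's theorem identifies it as the corresponding derivative.

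Applying these facts to $h_i$ and $h_i^2$, and using polarization, we obtain on $B$
$$\max_{k=1,2,3}\|\nabla^kH_i(\theta)\|_{\rm op}\le C,\qquad|\Delta H_i(\theta)|\le C\tau,\qquad|\sigma_i^2(\theta)-1|\le C|\theta|.\tag{2}$$

The first lemma separates the simulation layer from the data layer.

**Lemma 1** Let Assumption 1(1) hold. Suppose that, given the data, $Y_1,\dots,Y_K$ are independent and $Y_i$ is an average of $M_i$ i.i.d. variables. On an event $\mathcal E$ determined by the data, let these variables have conditional mean $\mu_i$, variance $v_i$ and third absolute central moment $\kappa_i$. Then
$$\mathcal D(Y)\le\mathbb P(\mathcal E^c)+\frac C{\sqrt N}+C\sum_i\mathbb E[\mathbf 1_{\mathcal E}e_i],$$
where
$$e_i=\frac{\kappa_i}{\sqrt{M_i}}+|v_i-1|+\min\big\{1,\sqrt{M_i}\,|\mu_i-\nabla H_i^\top X_N|\big\}.$$

*Proof.* Condition on data in $\mathcal E$. The Kolmogorov distance between the law of $Y_i$ and $\mathcal N(\nabla H_i^\top X_N,1/M_i)$ is at most $Ce_i$. This is trivial if $|v_i-1|>1/2$. Otherwise, apply the Berry–Esseen theorem and then adjust the variance and the mean.

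Every one-dimensional section of a convex set is an interval. We may therefore replace the coordinates of $Y$ by these normal variables one at a time, at a total cost of $C\sum_ie_i$. This replaces $Y$ by $\Gamma X_N+U$, where $\Gamma$ has rows $\nabla H_i^\top$ and $U\sim\mathcal N(0,\operatorname{diag}(1/M_i))$ is independent of the data. If $\Gamma=0$, we are done.

Otherwise, let $\Pi$ have $k\le K$ orthonormal rows spanning the row space of $\Gamma$. Then $\Gamma X_N=\Gamma\Pi^\top(\Pi X_N)$. The vector $\Pi\psi$ has identity covariance, and $\mathbb E|\Pi\psi|^3\le(LK^2)^{3/4}$. Bentkus (2003) proved that, for $N$ i.i.d. copies of a centered vector $Z\in\mathbb R^k$ with identity covariance, the error of the central limit theorem over convex sets is at most $400k^{1/4}\mathbb E|Z|^3/\sqrt N$. Apply this, for fixed $U$, to the convex set $\{y:\Gamma\Pi^\top y+U\in\mathcal C\}$. □

A direct Taylor expansion bounds the nonlinear part of $H_i(X_N)$ by $Cp/N$. The next lemma improves on this by treating its mean and its fluctuation separately, a division familiar from Koltchinskii (2022).

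**Lemma 2** Let Assumption 1 hold and $p\le r^2N/8$. Then $\mathbb P\{|X_N|>r/2\}\le Cp/N^2$, and
$$\mathbb E\Big[|H_i(X_N)-\nabla H_i^\top X_N|\,\mathbf 1\{|X_N|\le r/2\}\Big]\le C\,\frac{\sqrt p+\tau}{N}.$$

*Proof.* Write $\psi_k=\psi(\xi_k)$ and $X_k=(\psi_1+\dots+\psi_k)/N$, with $X_0=0$. Assumption 1(1) gives $\mathbb E|\psi_k|^4\le Lp^2$. For $k\le N$ we have $\mathbb E|X_k|^2\le p/N\le r^2/8$ and
$$\operatorname{Var}|X_k|^2=\frac{k\operatorname{Var}|\psi_1|^2+2k(k-1)p}{N^4}\le\frac{Lp^2}{N^3}+\frac{2p}{N^2}.\tag{3}$$
Chebyshev's inequality gives $\mathbb P\{|X_k|>r/2\}\le Cp/N^2$.

Let $\chi(x)$ be a fixed smooth function of $|x|^2$ that equals one for $|x|\le r/2$ and zero for $|x|\ge3r/4$. Set $g(x)=\chi(x)[H_i(x)-\nabla H_i^\top x]$, extended by zero. By (2), the first three derivatives of $g$ have operator norm at most $C$ on $\mathbb R^p$. Moreover,
$$g(0)=0,\qquad|\nabla g(x)|\le C|x|,\qquad|\Delta g(x)|\le C\tau+Cp\,\mathbf 1\{|x|>r/2\}.$$

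*The mean.* The vector $\psi_k$ is centered, has identity covariance and is independent of $X_{k-1}$. Taylor's formula therefore gives
$$\Big|\mathbb Eg(X_k)-\mathbb Eg(X_{k-1})-\frac{\mathbb E\Delta g(X_{k-1})}{2N^2}\Big|\le\frac{Cp^{3/2}}{N^3}.$$
Summing over $k$, as in Lindeberg's method, and using $p\le N$,
$$|\mathbb Eg(X_N)|\le C\Big(\frac\tau N+\frac{p^2}{N^3}+\frac{p^{3/2}}{N^2}\Big)\le C\,\frac{\tau+\sqrt p}N.$$

*The fluctuation.* The inequality of Efron and Stein (1981), in its leave-one-out form, gives
$$\operatorname{Var}g(X_N)\le N\,\mathbb E[g(X_N)-g(X_{N-1})]^2\le CN\Big(\frac{\mathbb E|\nabla g(X_{N-1})|^2}{N^2}+\frac{\mathbb E|\psi_N|^4}{N^4}\Big)\le\frac{Cp}{N^2}.$$
Together these bound $\mathbb E|g(X_N)|$ as claimed. □

**Theorem 1** Let Assumption 1 hold. For all $p$, $N$ and $M_1,\dots,M_K$,
$$\boxed{\ \mathcal D(\hat H)\le C\left\{\frac1{\sqrt m}+\lambda\left(\frac{\sqrt p+\tau}{\sqrt N}+\rho_N\right)\right\}.\ }$$

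*Proof.* The bound is trivial if $p>r^2N/8$. Otherwise apply Lemma 1 with $\mathcal E=\{|X_N|\le r/2,\ |R_N|<r/2\}$. By Lemma 2 and Markov's inequality, $\mathbb P(\mathcal E^c)\le C(p/N^2+\rho_N)$.

On $\mathcal E$ we have $\hat\theta_N\in B$, so $\kappa_i\le C$. By (2),
$$|v_i-1|\le C(|X_N|+|R_N|),\qquad|\mu_i-\nabla H_i^\top X_N|\le C|R_N|+|H_i(X_N)-\nabla H_i^\top X_N|.$$
The first bound has expectation at most $C(\sqrt{p/N}+\rho_N)$ on $\mathcal E$. Since $\sqrt{M_i}\le\lambda\sqrt N$, the second bound and Lemma 2 show that the last term of $e_i$ contributes at most $C\lambda\{\rho_N+(\sqrt p+\tau)/\sqrt N\}$. □

The term $\sqrt p/\sqrt N$ reflects the nonlinear fluctuation of $H_i(\hat\theta_N)$, and $\tau/\sqrt N$ reflects its bias. The bias is controlled by $\int h_i\,\Delta f\,d\nu$. The $p$ second derivatives are thus added *before* the output enters, and cancellation among them benefits every system at once.

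### 3.2 Input Models That Allow $p=o(N)$

We now identify models in which this cancellation occurs. We use the thin-shell theorem of Klartag and Lehec (2025): a centered log-concave vector $W\in\mathbb R^k$ with identity covariance satisfies $\operatorname{Var}|W|^2\le C_0k$, with $C_0$ universal.

**Proposition 1**

(a) *Independent inputs.* Suppose $f(x;\theta)=\prod_{q=1}^Qf_q(x_q;\theta_q)$, where each $\theta_q$ has dimension at most $d$ and is estimated from its own input. Suppose every factor satisfies Assumption 1(1)–(2) with constants $L,r$. Then the product satisfies them with constants depending only on $L,r$, and $\tau\le L\sqrt{dp}$. If the remainders of the factors satisfy $\mathbb E|R_{N,q}|^2\le L/N^2$, as for sample moments, then $\rho_N\le\sqrt{Lp/N}$.

(b) *Exponential families.* Suppose the densities relative to $F^c$ are $\exp(\zeta^\top S-\Lambda(\zeta))$. Under $F^c$, let $S$ have mean zero and identity covariance, with $\mathbb E\exp(|u^\top S|/A)\le2$ for all unit vectors $u$. Parametrize by $\theta=\nabla\Lambda(\zeta)$ and use the MLE. Then Assumption 1(1)–(2) holds and $\rho_N\le Cp/N$, with constants depending only on $A$.

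(c) *Log-concave and normal inputs.* Suppose that $S$ in (b) is log-concave, or that the family is multivariate normal with unknown mean and covariance. Then $A$ is universal and $\tau\le C\sqrt p$.

*Proof.* (a) Split a unit vector $u$ into blocks $u_q$. Independence gives $\mathbb E(u^\top\psi)^4\le L+3$.

For $k=1,2,3$, the variable $\partial_{u_q}^kf_q/f_q$ has mean zero under $F(\cdot;\theta)$ and norm at most $L|u_q|$. Expand $\partial_u^kf/f$ by Leibniz's rule, and group the terms by the set $J$ of differentiated factors. Different groups are orthogonal. Each has norm at most $6L^3\prod_{q\in J}|u_q|$. Hence
$$\|\partial_u^kf/f\|_\theta^2\le36L^6\prod_q(1+|u_q|^2)\le36eL^6.$$

Next, $\Delta f/f=\sum_q\Delta_qf_q/f_q$ is a sum of independent centered variables. If $d_q$ is the dimension of $\theta_q$, then $\tau^2\le\sum_q(Ld_q)^2\le L^2dp$. Finally, $\rho_N^2\le N\sum_q\mathbb E|R_{N,q}|^2\le Lp/N$.

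(b) Here $\psi=S$, so Assumption 1(1) is immediate. For $\zeta\in\mathbb C^p$ with $|\zeta|\le1/(4A)$, the exponential moment bound and $\mathbb ES=0$ give $|\mathbb Ee^{\zeta^\top S}-1|\le C|\zeta|^2$. Thus $\Lambda$ is holomorphic and bounded on a complex ball whose radius depends only on $A$. By Cauchy's estimates and $\nabla^2\Lambda(0)=I_p$, we have $\|\nabla^2\Lambda-I_p\|_{\rm op}\le1/2$ on a smaller such ball.

Choose $r$ small, depending only on $A$. For complex $|z|<3r$, the map $\zeta\mapsto z+\zeta-\nabla\Lambda(\zeta)$ is a contraction of $\{|\zeta|\le2|z|\}$. Its fixed point $\zeta(z)$ solves $\nabla\Lambda(\zeta)=z$, and is holomorphic by the inverse function theorem. So $f(x;z)=\exp\{\zeta(z)^\top S(x)-\Lambda(\zeta(z))\}$ is holomorphic in $z$. For real $\theta\in B$ and complex $|z|\le2r$,
$$\|f(\cdot;z)/f(\cdot;\theta)\|_\theta^2\le C\,\mathbb E\exp\{(2\operatorname{Re}\zeta(z)-\zeta(\theta))^\top S\}\le2C,$$
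provided $10r\le1/A$. Cauchy's formula on the circle $z=\theta+re^{\mathrm it}u$ and Minkowski's inequality now give Assumption 1(2).

If $|X_N|<r$, then $\zeta(X_N)$ maximizes the concave log-likelihood, so $R_N=0$. Therefore $\rho_N\le\mathbb P\{|X_N|\ge r\}\le p/(r^2N)$.

(c) The bound on $A$ is standard; see Borell (1974) for log-concave vectors and Janson (1997) for Gaussian polynomials of degree two.

Fix $\theta\in B$. Put $\Sigma=\operatorname{Cov}_\theta S$ and $W=\Sigma^{-1/2}(S-\theta)$. By (b), $\|\Sigma^{-1}\|_{\rm op}\le2$. Since $\nabla\log f=\Sigma^{-1}(S-\theta)$ and $\Delta\log f$ is affine in $S$,
$$\Delta f/f=W^\top\Sigma^{-1}W+\text{an affine function of }S.$$
Differentiating $\int f\,d\nu=1$ and $\int Sf\,d\nu=\theta$ twice shows that $\Delta f/f$ is orthogonal to all affine functions of $S$. Consequently,
$$\|\Delta f/f\|_\theta=\min_{\ell\text{ affine}}\|W^\top\Sigma^{-1}W-\ell(S)\|_\theta.\tag{4}$$

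Suppose $S$ is log-concave. Exponential tilting preserves this property, so $W$ and its orthogonal projections are log-concave under $F(\cdot;\theta)$. The matrix $\Sigma^{-1}/2$ has eigenvalues in $[0,1]$, so it is a convex combination of orthogonal projections. The thin-shell theorem and the triangle inequality bound (4) by $2\sqrt{C_0p}$.

In the normal family, the affine functions of $S$ are the polynomials in $\xi$ of degree at most two. After a rotation of $W$, which conjugates $\Sigma^{-1}$, each coordinate is a multiple Wiener integral $W_a=I_{k_a}(\phi_a)$. Here $k_a\in\{1,2\}$, kernels of equal order are orthogonal, and $k_a!\|\phi_a\|^2=1$. By the product formula (Janson 1997), $W_aW_b$ equals $I_{k_a+k_b}(\phi_a\otimes\phi_b)$ up to a polynomial of degree at most two. Apply $\mathbb EI_k(\phi)^2\le k!\|\phi\|^2$ to the components of orders three and four. The square of (4) is then at most $6\|\Sigma^{-1}\|_{\rm F}^2\le24p$, where $\|\cdot\|_{\rm F}$ is the Frobenius norm. □

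**Corollary 1** Consider a model in Proposition 1(c), or one in Proposition 1(a) with bounded $d$ and the stated remainder condition. Suppose Assumption 1(3) holds and the ratios $M_i/N$ stay between two positive constants. Then $\mathcal D(\hat H)=O(\sqrt{p/N})$. In particular, the normal approximation (1) is valid whenever $p=o(N)$.

### 3.3 Algorithm Design: Removing the Dimension

Section 4 shows that $\hat H$ can fail once $p$ is comparable to $N$, even for independent inputs. Small biases in the individual fitted distributions accumulate. They can be removed by changing how the inputs are drawn.

Let $\xi=(\xi(1),\dots,\xi(Q))$ have independent components. Suppose component $q$ belongs to a regular exponential family with sufficient statistic $S_q$, standardized under $F^c$ to have mean zero and identity covariance. Put $T_q=\sum_kS_q(\xi_k(q))$ and $T=(T_1,\dots,T_Q)$. In the mean parametrization, $\psi=(S_1,\dots,S_Q)$ and $\nabla H_i=\mathbb E[h_i\psi]$. The vector $G$ is the same as for the MLE.

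**Algorithm 1** Simulation conditional on the sufficient statistics

1. Collect $N$ observations and compute the sufficient statistic of each input.
2. In every run of every system, draw each input $q$ independently from the conditional distribution of $\xi_1(q)$ given $T_q$.
3. Let $\tilde H_i$ be the average of the $M_i$ outputs of system $i$. Select the system with the largest $\tilde H_i$.

By sufficiency, Step 2 does not require $\theta^c$. The conditional distribution is the classical Rao–Blackwell estimate of a distribution (Barton 1961). Table 1 lists it for common inputs.

Table 1: Samplers for one input with observations $x_1,\dots,x_N$ and mean $\bar x$. The variable $U$ is one coordinate of a uniform unit vector in $\mathbb R^{N-1}$.

| Input family | Draw used in Step 2 |
|---|---|
| Normal, known variance $s^2$ | $\mathcal N(\bar x,(1-1/N)s^2)$ |
| Normal, unknown variance | $\bar x+U\sqrt{(1-1/N)\sum_k(x_k-\bar x)^2}$ |
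| Gamma, known shape $a$ | $N\bar x\cdot\mathrm{Beta}(a,(N-1)a)$ |
| Poisson | $\mathrm{Binomial}(N\bar x,1/N)$ |
| Categorical | a draw from the observed frequencies |

**Assumption 2** There is $L\ge1$ such that the following hold under $F^c$.

(1) $\mathbb E(u^\top S_q)^4\le L$ for all $q$ and all unit vectors $u$.

(2) For every $q$ and every square-integrable $g$ orthogonal to the constants and to the coordinates of $S_q$,
$$\mathbb E\big(\mathbb E[g(\xi_1(q))\mid T_q]\big)^2\le LN^{-2}\,\mathbb Eg^2.$$

(3) For every $i$, $\sigma_i>0$ and $\mathbb E(h_i-H_i(\theta^c))^4\le L\sigma_i^4$.

Condition (2) concerns one input at a time. It is a spectral condition of the kind studied by Johnson (2020). The eigenvalues below for the one-parameter families are classical (Diaconis et al. 2008), and we rederive them for completeness.

**Proposition 2** Let $N\ge3$ and let every input belong to a family in Table 1. Suppose all gamma shapes, Poisson means and category probabilities are at least $a_0>0$. Then Assumption 2(1)–(2) holds with $L$ depending only on $a_0$.

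*Proof.* For (1), the gamma kurtosis is at most $3+6/a_0$ and the Poisson kurtosis is at most $3+1/a_0$. A standardized categorical variable is bounded by $a_0^{-1/2}$. A standardized Gaussian polynomial of degree at most two has a universally bounded fourth moment.

For (2), drop the index $q$ and write $\mathcal Tg=\mathbb E[g(\xi_1)\mid T]$. In the categorical case every function is affine in $S$, so $g=0$.

In the three one-parameter families, the self-adjoint operator $\mathcal T^*\mathcal Tg(x)=\mathbb E[\mathcal Tg\mid\xi_1=x]$ maps $x^k$ to $\gamma_kx^k$ plus terms of lower degree. Table 1 gives $\gamma_k=N^{-k}$ for the Poisson and known-variance normal families, and
$$\gamma_k=\prod_{j=0}^{k-1}\frac{a+j}{Na+j}$$
for the gamma family. The orthogonal polynomials are therefore eigenfunctions with eigenvalues $\gamma_k$. They are complete because exponential moments exist. In all three cases, $\sup_{k\ge2}\gamma_k\le(1+1/a_0)N^{-2}$.

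For the normal family with unknown variance, take the data to be standard normal. Conditioning on $T$ amounts to averaging over a uniform orthogonal map $O$ of $\mathbb R^N$ that fixes $(1,\dots,1)$. Let $\phi_k$ be the orthonormal Hermite polynomials and $\mathbf e$ the first coordinate vector. Then
$$\mathbb E[\mathcal T\phi_j\,\mathcal T\phi_k]=\mathbf 1\{j=k\}\,\mathbb EZ^k,\qquad Z=\mathbf e^\top O\mathbf e\overset{d}=\frac1N+\Big(1-\frac1N\Big)U.$$
The variable $U$ is symmetric, with $\mathbb EU^2=1/(N-1)$ and $\mathbb EU^4=3/(N^2-1)$. Hence $\mathbb EZ^3\le3/N^2$. Since $|Z|\le1$, we also have $|\mathbb EZ^k|\le\mathbb EZ^4\le C/N^2$ for $k\ge4$. The function $g$ has no components of degree at most two, so (2) follows. □

**Theorem 2** Let the inputs be independent as above, and let Assumption 2 hold. For all $Q$, $p$, $N$ and $M_1,\dots,M_K$,
$$\boxed{\ \mathcal D(\tilde H)\le C\left(\frac1{\sqrt m}+\frac\lambda{\sqrt N}\right),\ }$$
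where $C$ depends only on $K$ and $L$.

*Proof.* Assumption 1(1) holds with constant $L+3$ by independence. Let $\mathcal Tg=\mathbb E[g(\xi_1)\mid T]$, now for functions of the whole input vector. Given the data, $\mathcal Tg$ is the mean of $g$ under the sampler in Algorithm 1. Exchangeability gives $\mathcal Tg=\mathbb E[N^{-1}\sum_kg(\xi_k)\mid T]$. Therefore, as in Dembo et al. (2001),
$$\mathbb E\mathcal Tg=\mathbb Eg,\qquad\operatorname{Var}\mathcal Tg\le\operatorname{Var}(g)/N.\tag{5}$$

Fix $h=h_i$. In the notation of Lemma 1, $\mu_i=\mathcal Th$ and $v_i=\mathcal T(h^2)-\mu_i^2$. By (5),
$$\mathbb E|v_i-1|\le\sqrt{L/N}+1/N,\qquad\mathbb E\kappa_i\le8\,\mathbb E|h|^3\le8L^{3/4}.$$

To linearize $\mu_i$, we use the tensorization argument of Witsenhausen (1975). Independence makes $\mathcal T$ the tensor product of the operators $\mathcal T_q$ of the individual inputs. By (5), each $\mathcal T_q$ maps centered functions to centered functions, with norm at most $N^{-1/2}$.

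Write the Hoeffding decomposition $h=\sum_{J\ne\emptyset}h_J$. Here $h_J$ depends only on the inputs in $J$ and is centered in each of them, and $\sum_J\mathbb Eh_J^2=1$. The variables $T_q$ are independent, so the images of components belonging to different sets $J$ are orthogonal. Moreover,
$$\mathbb E(\mathcal Th_J)^2\le N^{-|J|}\,\mathbb Eh_J^2.$$

For a singleton, write $h_{\{q\}}=a_q^\top S_q+g_q$ with $a_q=\mathbb E[hS_q]$. Then $g_q$ satisfies the orthogonality in Assumption 2(2), and
$$\sum_q\mathcal T(a_q^\top S_q)=\sum_q\frac{a_q^\top T_q}N=\nabla H_i^\top X_N.$$
It follows that
$$\mathbb E(\mu_i-\nabla H_i^\top X_N)^2=\sum_q\mathbb E(\mathcal Tg_q)^2+\sum_{|J|\ge2}\mathbb E(\mathcal Th_J)^2\le\frac L{N^2}.$$
Apply Lemma 1, with $\mathcal E$ the whole sample space and $\sqrt{M_i}\le\lambda\sqrt N$. □

Algorithm 1 uses the same data and the same number of runs as the original procedure. Its normal approximation also has the same covariance, so it leads to the same approximate allocation problem. Over any finite set of allocations, one that maximizes the normal PCS has a true PCS within $2\sup\mathcal D(\tilde H)$ of the best in that set.

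## 4 SHARPNESS STUDY

We test the bounds on two examples. Both use the MLE and two systems, with $h_2=a-h_1$ for a constant $a$. Constants in this section are universal unless stated otherwise.

*Normal example.* The input is $\xi\sim\mathcal N(\theta,I_p)$, with $\theta^c=0$ and $h_1(\xi)=(|\xi|^2-p)/\sqrt{2p}$. Then
$$H_1(\theta)=\frac{|\theta|^2}{\sqrt{2p}},\qquad\sigma_1^2(\theta)=1+\frac{2|\theta|^2}p.$$
Assumption 1 holds with universal constants, and $\tau\le C\sqrt p$.

*Common-shock example.* For $\eta\in\mathbb R^p$, put $\pi=e^{|\eta|^2}/(1+e^{|\eta|^2})$. The input is $\mathcal N(2\eta,2I_p)$ with probability $\pi$ and is the zero vector otherwise. This is the exponential family with statistic $S=\xi$, natural parameter $\eta$ and normalizer $Z(\eta)=(1+e^{|\eta|^2})/2$. Its mean is $\theta=2\pi\eta$. Take $h_1=\mathbf 1\{\xi\ne0\}$, so that
$$H_1=\frac12+\frac12\tanh\frac{|\eta|^2}2,\qquad\operatorname{Cov}\xi=2\pi I_p+4\pi(1-\pi)\eta\eta^\top\succeq I_p.$$
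For true parameters with $|\eta|\le1$, the standardized input is uniformly sub-Gaussian. By Proposition 1(b), Assumption 1 holds with universal constants.

**Theorem 3**

(a) In the normal example with $M_1=M_2=M\ge N$, for all $p$,
$$\mathcal D(\hat H)\ge c\min\{1,\lambda\sqrt{p/N}\}-C/\sqrt N.$$

(b) In the common-shock example at $\eta=0$, with $M_1=M_2=M\ge N$ and $p\le cN$,
$$\mathcal D(\hat H)\ge c\min\{1,\lambda p/\sqrt N\}-C/\sqrt N.$$

(c) For every $\gamma>0$ there are $\alpha>0$ and $N_0$ with the following property. In the common-shock example, let $N\ge N_0$, $p\ge\gamma N$ and $M_1=M_2=\lceil N/\alpha\rceil$. For a suitable $a$, every estimator $Y$ based on the data and independent randomization has $\mathcal D(Y)\ge1/5$ at some true parameter with $|\eta|^2\le2/\sqrt N$.

*Proof.* (a) and (b). In both examples $\hat\theta_N=X_N$, and $\beta(\theta):=H_1(\theta)-H_1(0)\ge0$. The half-space $\{y_1\le y_2\}$ has probability $1/2$ under $G$.

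Given the data, $D=\hat H_1-\hat H_2-[H_1(0)-H_2(0)]$ is an average of $M$ i.i.d. variables with mean $2\beta(X_N)$ and variance $2\sigma_1^2(X_N)$. Their standardized third moments are bounded. In (a) this holds for all $X_N$, because they are Gaussian polynomials of degree two. In (b) it holds on $\{|X_N|\le r/2\}$, whose complement has probability at most $C/N$ by Lemma 2. With $\Phi$ the standard normal distribution function, the Berry–Esseen theorem gives
$$\mathbb P\{D\le0\}\le\mathbb E\,\Phi\Big(-\frac{\sqrt{2M}\,\beta(X_N)}{\sigma_1(X_N)}\Big)+\frac C{\sqrt N}.$$

By (3), $\mathbb E|X_N|^4\le C(p/N)^2$. The Paley–Zygmund and Markov inequalities show that $p/(2N)\le|X_N|^2\le Cp/N$ with probability at least $c$. On this event, $\beta/\sigma_1\ge c\sqrt p/N$ in (a). In (b), the condition $p\le cN$ ensures $|X_N|\le r/2$, and $|\eta|\ge|\theta|/2$ then gives $\beta/\sigma_1\ge cp/N$. Off this event, the integrand is at most $1/2$. Since $\sqrt M=\lambda\sqrt N$, both claims follow.

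(c) We use the mixture method for quadratic functionals (Bickel and Ritov 1988). Define $t>0$ by $t^2(1/4+2/\gamma)=\log2$, and put $s=t/\sqrt N$. Note that $t<2$. Let $P_0$ be the law of the data at $\eta=0$. Let $P_1$ be its average over $\eta$ uniform on $\{\pm\sqrt{s/p}\}^p$.

For independent $\eta,\eta'$ from this set,
$$1+\chi^2(P_1\|P_0)=\mathbb E\Big[\frac{Z(\eta+\eta')}{Z(\eta)Z(\eta')}\Big]^N=\Big(1+\tanh^2\frac s2\Big)^N\,\mathbb E\big(1-w+we^{2\eta^\top\eta'}\big)^N,$$
where $w=e^{2s}/(1+e^{2s})$. With an independent $J\sim\mathrm{Binomial}(N,w)$, the last expectation equals
$$\mathbb Ee^{2J\eta^\top\eta'}=\mathbb E\cosh^p(2sJ/p)\le\exp(2s^2N^2/p).$$
Hence $1+\chi^2\le\exp(t^2/4+2t^2/\gamma)=2$. The total variation distance between $P_0$ and $P_1$ is therefore at most $1/2$.

Put $\delta=\frac12\tanh(s/2)$ and $a=1+\delta$. Then $H_1-H_2$ equals $-\delta$ at zero and $+\delta$ at every point of the mixture. Consider the rule that selects system 1 exactly when $Y_1>Y_2$. By the total variation bound, it errs with probability at least $1/4$ at one of these parameters.

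We compare this with the normal approximation. At each of these parameters, $\operatorname{Cov}(h_1,\xi)=2\pi(1-\pi)\eta$. Since $\operatorname{Cov}\xi\succeq I_p$, we get $\nabla H_1^\top V\nabla H_1\le s/4$. Also $\sigma_1^2\le1/4$, so
$$N\operatorname{Var}(G_1-G_2)\le s+\alpha/2.$$
Choose $\alpha=t^2/32$. Since $\sqrt N\delta\to t/4$, the normal approximation assigns the error event probability at most $\Phi(-2)+o(1)$. This is below $1/20$ for large $N$. The error event is a half-space, so $\mathcal D(Y)\ge1/4-1/20=1/5$. □

Part (a) matches the term $\lambda\sqrt{p/N}$ of Theorem 1, including its dependence on the simulation size. It shows that the range $p=o(N)$ in Corollary 1 cannot be enlarged. Algorithm 1, by contrast, has error $O(N^{-1/2})$ in the same example for every $p$ when $M=N$.

Part (b) matches the worst case $\tau\le Lp$. Without cancellation in $\Delta f$, the approximation can already fail at $p\asymp\sqrt N$.

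Part (c) covers every simulation procedure, since simulation is a form of independent randomization. It shows that a dimension-free guarantee needs structure such as that in Assumption 2.

## 5 CONCLUSION AND FUTURE WORK

Under the stated regularity conditions, the normal approximation behind budget allocation survives far beyond fixed dimension. For three broad classes of input models and simulation sizes of order $N$, it holds without modification for $p=o(N)$, at the sharp rate $\sqrt{p/N}$. For standard independent inputs, conditional sampling removes the restriction on $p$.

Our bounds concern absolute error, predetermined allocations and a fixed number of systems. They do not give relative accuracy for exponentially small probabilities of false selection. Adaptive allocation in high dimension remains open. So does the existence of a dimension-free sampler for independent inputs that have no low-dimensional sufficient statistic.
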